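\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Umin}{U^{\min}}
\newcommand{\UU}{\mathbf U}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Minimal Subspaces in Sobolev Spaces: Representation and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

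\begin{abstract}
In a Hilbert tensor space with the canonical norm, every tensor lies in the
closed tensor product of its minimal subspaces. Without this property, no
low-rank approximation assembled from the slices of a function can be
guaranteed to converge. Ali and Nouy conjectured that it fails in $H^1$. We
show that it holds in $H^1$ on every product of open sets, but fails in other
standard Hilbert Sobolev spaces, such as $H^2\cap H^1_\mix$ on a
three-dimensional cube and periodic $H^{-1}$.

We study finite intersections of spaces
$H^{\alpha_1}\otimes\cdots\otimes H^{\alpha_d}$ on the torus and, for integer
orders, on the cube. For $d=2$ the property holds if and only if the Newton
polygon has at most two vertices. For every $d$ we decide the question when no
two vertices share a coordinate, when there are at most three vertices, and
when the highest derivative in each variable is pure. In these cases, failure
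occurs already for functions with doubly exponentially decaying rank-$r$
approximation errors. For periodic $H^s$ with $s<0$ we determine the exact
loss of regularity needed to restore the property.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Low-Rank Approximation from Slices}
Many algorithms that approximate a function $u$ of $d$ variables by a short
sum of products take the factors from $u$ itself. The model is the singular
value decomposition (SVD) in $L^2(\Omega_1\times\Omega_2)$,
\[
    u=\sum_{k}\sigma_k\psi_k\otimes\phi_k,\qquad
    \psi_k=\frac1{\sigma_k}\int_{\Omega_2}u(\cdot,y)\phi_k(y)\,dy .
\]
The factor $\psi_k$ is a \emph{slice} of $u$: it is obtained by integrating
out all variables but one against test functions. The higher-order SVD (HOSVD)
and its randomized variants rest on the same principle.

The closed span of the slices in the $j$-th variable is the \emph{minimal
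subspace} $\Umin_j(u)$ of Falc\'o and Hackbusch \cite{FH,HB}. However the
slices and the coefficients are selected, a method of this kind can converge
in a norm $\|\cdot\|$ only if
\begin{equation}\label{eq:M}
    u\in\overline{{}_a\bigotimes_{j=1}^d\Umin_j(u)}^{\,\|\cdot\|},
\end{equation}
where ${}_a\bigotimes$ is the algebraic tensor product. For partial
differential equations the relevant norms are Sobolev norms, and one would
like to know for which of them \eqref{eq:M} holds.

\subsection{The Minimal Subspace Problem}
Property \eqref{eq:M} is known for the canonical norm of a Hilbert tensor
space. More generally, it holds for uniform crossnorms when the minimal
subspaces are complemented \cite[Chapter 6]{HB}. The space $H^1$ is only an
intersection of Hilbert tensor spaces, so these results do not apply to it.
Ali and Nouy \cite[Section 3.2]{AN1} proved \eqref{eq:M} in $H^1$ under the
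assumption that the $H^1$-orthogonal projections onto the minimal subspaces
are bounded in $L^2$. They showed in \cite{AN2} that this assumption can fail,
and they conjectured in \cite{AN1} that \eqref{eq:M} is false for some
$u\in H^1$.

For the uniform norm the question is much older. In that form it is Mazur's
Problem 153 in the Scottish Book. Grothendieck \cite{Gro} showed that it is
equivalent to the approximation problem, so the answer is negative by the
examples of Enflo \cite{Enf} and Davie \cite{Dav}. Borodin \cite{Bor} has
announced sufficient conditions involving algebraic rates of approximation.
The examples of Enflo and Davie rely on the norm being far from Hilbertian. We
know of no earlier counterexample in a Hilbert Sobolev space.

This work shows that the failure predicted by Ali and Nouy does occur in
Hilbert Sobolev spaces, although not in $H^1$. For a finite set $A$ of
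multi-indices let
\[
    H^A=\bigcap_{\alpha\in A}H^{\alpha_1}\otimes\cdots\otimes H^{\alpha_d},
    \qquad d\geq2.
\]
On the torus, and on the cube for integer orders, this space depends only on
the vertices of the Newton polyhedron of $A$. We prove the following.
\begin{enumerate}
\item Property \eqref{eq:M} holds for all $u\in H^1(\Omega)$, on any product
$\Omega$ of open sets. On the cube and the torus it holds in $H^A$ whenever
the variables can be removed one at a time, each carrying at most two orders
of differentiation on the remaining vertices (Theorem \ref{thm:pos}).
\item On the cube and the torus this condition is also necessary if $d=2$. For
every $d$, it is necessary if no two vertices share a coordinate, if there are
at most three vertices, or if the highest derivative in each variable is pure
(Theorem \ref{thm:class}). For instance, \eqref{eq:M} fails in
$H^m\cap H^t_\mix$ exactly when $m/d<t<m$, although it holds in each of the
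two spaces.
\item On the torus, for $t\leq s$, every $u\in H^s$ can be approximated in
$H^t$ from its minimal subspaces if and only if $s\geq0$ or $t\leq ds$
(Theorem \ref{thm:neg}).
\end{enumerate}
Item (2) is the main result. Its counterexamples have rank-$r$ approximations
with error $O(\exp(-c\rho^r))$, where $c>0$ and $\rho>1$. Thus these functions
are extremely compressible, but their slices are the wrong building blocks.
We do not classify all sets $A$ for $d\geq3$. Proposition \ref{prop:perm}
shows that the condition in (1) is not necessary in general.

Two ideas in the construction have precedents. Telescoping of diagonal
coefficients is the device of \cite{Enf,Dav}, and the chain of overlapping
vectors is modelled on the example of Larson and Wogen \cite{LW}. The new
point is that three or more Sobolev crossnorms can enforce such a chain.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:pos} contains
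the positive results. Section \ref{sec:counter} gives the counterexamples and
the classification. Section \ref{sec:neg} treats negative orders.

\section{Preliminaries}\label{sec:prelim}
Background on tensor spaces can be found in \cite{HB}. All functions are real
valued. The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote inequalities up to
constants that do not depend on the functions or on running indices. We write
$e_j$ for the unit vectors of $\R^d$ and $\one=(1,\ldots,1)$. A set
$J\subset\{1,\ldots,d\}$ is \emph{proper} if both $J$ and its complement $J^c$
are nonempty.

\subsection{Intersection Spaces}
Let $\Omega=\Omega_1\times\cdots\times\Omega_d$. We use two settings.
\begin{itemize}
\item Each $\Omega_j$ is an open subset of some $\R^{n_j}$, orders of
differentiation lie in $\N_0$, and the \emph{test functions} are the elements
of $L^2(\Omega_j)$. The \emph{cube} is the case $\Omega_j=(0,2\pi)$.
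\item Each $\Omega_j$ is $\T=\R/2\pi\Z$, orders are real numbers, and the
test functions are the trigonometric polynomials. This is the \emph{torus}.
\end{itemize}
Test functions separate the points of each $H^s(\Omega_j)$, so they are dense
in its dual.

Let $H^\alpha$ be the Hilbert tensor product of the spaces
$H^{\alpha_j}(\Omega_j)$, with canonical norm $\|\cdot\|_\alpha$. For a finite
nonempty set $A$ of multi-indices put
\[
    H^A:=\bigcap_{\alpha\in A}H^\alpha,\qquad
    \|v\|_A^2:=\sum_{\alpha\in A}\|v\|_\alpha^2,\qquad
    m_j:=\max_{\alpha\in A}\alpha_j .
\]
The choice $A=\{e_1,\ldots,e_d\}$ gives $H^1(\Omega)$, and $A=\{t\one\}$ gives
$H^t_\mix(\Omega)$. The projection of $A$ onto the coordinates in $J$ is
denoted by $\pi_JA$.

\subsection{Minimal Subspaces}
\begin{definition}[Slices and Property (M)]
A \emph{$j$-slice} of $u\in H^A$ is the function of $x_j$ obtained by pairing
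$u$ with one test function in each of the other variables. The \emph{minimal
subspace} $\Umin_j(u)$ is the closed span of the $j$-slices in
$H^{m_j}(\Omega_j)$. Let $\UU(u)$ be the closure of
${}_a\bigotimes_j\Umin_j(u)$ in $H^A$. We say that $H^A$ has
\emph{property} (M) if $u\in\UU(u)$ for all $u\in H^A$.
\end{definition}

For $H^1(\Omega)$ these are the minimal subspaces of \cite{AN1}. For $d=1$ the
only slice is $u$, and (M) is trivial.

Taking a $j$-slice is a bounded map from $H^A$ to $H^{m_j}(\Omega_j)$, and
$\|\bigotimes_jf_j\|_A\lesssim\prod_j\|f_j\|_{m_j}$. Hence $\UU(u)$ is the
closed span of the products of slices of $u$. In particular, (M) is unchanged
if the norm is replaced by an equivalent one. On the cube, by density, it
suffices to use trigonometric polynomials as test functions.

\begin{lemma}\label{lem:single}
Let $u\in H^A$ and $\alpha\in A$, and let $X_j$ be the closure of $\Umin_j(u)$
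in $H^{\alpha_j}(\Omega_j)$. Then $u$ belongs to the Hilbert tensor product
$X_1\otimes\cdots\otimes X_d\subset H^\alpha$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the orthogonal projection onto $X_j$, acting on $H^\alpha$ in
the $j$-th variable. All $j$-slices of $u-\Pi_ju$ vanish, so $u=\Pi_ju$. Hence
$u=\Pi_1\cdots\Pi_du$.
\end{proof}

This is the known result for a single canonical norm. The issue in (M) is
whether one sequence can converge in all the norms $\|\cdot\|_\alpha$ at once.

\subsection{Newton Polyhedra}
\begin{definition}[Vertices and Reducibility]
A point $\alpha\in A$ is a \emph{vertex} if, for some $\xi\in(0,\infty)^d$, it
is the unique maximizer of $\beta\mapsto\xi\cdot\beta$ on $A$. The set of
vertices is denoted by $V(A)$. We call $A$ \emph{reducible} if every nonempty
$J\subset\{1,\ldots,d\}$ contains an index $j$ such that the $j$-th coordinate
takes at most two values on $V(\pi_JA)$.
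\end{definition}

These are the vertices of the Newton polyhedron
$\operatorname{conv}A-[0,\infty)^d$. No vertex is coordinatewise less than or
equal to a convex combination of other points of $A$. The maximizer is unique
for a dense set of $\xi$, so
\begin{equation}\label{eq:support}
    \max_{\alpha\in A}\xi\cdot\alpha=\max_{\alpha\in V(A)}\xi\cdot\alpha
    \qquad\text{for all }\xi\in[0,\infty)^d .
\end{equation}
It follows that $V(\pi_JA)\subset\pi_JV(A)$. In particular, $A$ is reducible
if each coordinate takes at most two values on $V(A)$.

\begin{lemma}\label{lem:vertex}
On the cube and the torus the following hold.
\begin{enumerate}
\item[(i)] $H^A=H^{V(A)}$, with equivalent norms.
\item[(ii)] If $u\in H^{\pi_JA}$ and $u\notin\UU(u)$, then $u\otimes1\in H^A$
and $u\otimes1\notin\UU(u\otimes1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the torus, (i) follows from Parseval's identity and \eqref{eq:support} with
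$\xi_j=\log(1+k_j^2)$, $k\in\Z^d$. On the cube, first extend to a torus of
larger period. For this, use in each variable an extension operator that is
bounded on $H^s$ for all integers $0\leq s\leq m_j$.

For (ii), note that $\|v\otimes1\|_A\sim\|v\|_{\pi_JA}$. The minimal subspaces
of $u\otimes1$ are those of $u$ for $j\in J$, and the constants for
$j\notin J$. Hence $\UU(u\otimes1)=\UU(u)\otimes1$.
\end{proof}

\section{Representation by Minimal Subspaces}\label{sec:pos}
The assumption in \cite{AN1} concerns projections from the ambient space onto
$\Umin_j(u)$. We avoid it by using operators that are defined only on the
minimal subspace and its closures. There, any two Hilbert norms can be
diagonalized together up to equivalence.

\begin{lemma}\label{lem:couple}
Let $X^1\subset X^0$ be a dense continuous inclusion of separable Hilbert
spaces. Then $X^0$ has an orthonormal basis contained in $X^1$ whose partial
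sum projections are uniformly bounded and converge strongly to the identity,
both on $X^0$ and on $X^1$.
\end{lemma}
\begin{proof}
By the representation theorem for closed forms \cite[Chapter VI]{Kato}, there
is a strictly positive self-adjoint operator $\Lambda$ in $X^0$ with domain
$X^1$ and $\|f\|_{X^1}=\|\Lambda f\|_{X^0}$. Let $E_k$ be its spectral
projection for $[2^k,2^{k+1})$, $k\in\Z$. Then
$(\sum_k4^k\|E_kf\|_{X^0}^2)^{1/2}$ is an equivalent Hilbert norm on $X^1$.
Choose an $X^0$-orthonormal basis in the range of each $E_k$. The union of
these bases is an orthonormal basis of $X^0$ and an orthogonal basis of $X^1$
for the new norm.
\end{proof}

If the inclusion is compact, the eigenvectors of $\Lambda$ give a basis that
is orthogonal for both of the original norms.

\begin{lemma}\label{lem:elim}
Let $d\geq2$ and $A'=\pi_{\{2,\ldots,d\}}A$. Suppose that $\alpha_1$ takes at
most two values on $A$ and that $H^{A'}$ has property \textup{(M)}. Then $H^A$
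has property \textup{(M)}.
\end{lemma}
\begin{proof}
Let the values be $a\leq m_1$, and let $u\in H^A$. Apply Lemma
\ref{lem:couple} to $X^1=\Umin_1(u)$ and its closure $X^0$ in
$H^a(\Omega_1)$. Denote the basis by $\{f_i\}$ and the partial sum projections
by $P_n$.

By Lemma \ref{lem:single}, for each $\alpha=(\alpha_1,\alpha')\in A$ the
function $u$ lies in $X^0\otimes H^{\alpha'}$ or in $X^1\otimes H^{\alpha'}$,
according to the value of $\alpha_1$. On both spaces $P_n\otimes\id$ converges
strongly to the identity. Therefore
\[
    (P_n\otimes\id)u=\sum_{i\leq n}f_i\otimes u_i\longrightarrow u
    \quad\text{in }H^A,\qquad
    u_i:=\big(\langle\cdot,f_i\rangle_{H^a}\otimes\id\big)u .
\]

The map $\varphi\mapsto(\varphi\otimes\id)u$ is bounded from
$H^a(\Omega_1)^*$ to $H^{A'}$, and test functions are dense in its domain.
Hence $u_i\in H^{A'}$ and $\Umin_j(u_i)\subset\Umin_j(u)$ for $j\geq2$. By
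hypothesis, $u_i$ is a limit in $H^{A'}$ of elements of
${}_a\bigotimes_{j\geq2}\Umin_j(u)$. Since $f_i\in\Umin_1(u)$ and
$\|f_i\otimes v\|_A\lesssim\|f_i\|_{m_1}\|v\|_{A'}$, we obtain
$f_i\otimes u_i\in\UU(u)$. Thus $u\in\UU(u)$.
\end{proof}

\begin{theorem}\label{thm:pos}\leavevmode
\begin{enumerate}
\item[(i)] $H^1(\Omega)$ has property \textup{(M)} for every product $\Omega$
of open sets.
\item[(ii)] On the cube and the torus, $H^A$ has property \textup{(M)} for
every reducible $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Induction on $d$ with Lemma \ref{lem:elim} gives (M) for all
$A\subset\{0,1\}^d$, which proves (i).

For (ii) we again use induction. By Lemma \ref{lem:vertex}, we may replace $A$
by $V(A)$. By \eqref{eq:support}, this does not change the vertices of any
projection. Now some coordinate takes at most two values, and the projection
onto the other coordinates is reducible. Lemma \ref{lem:elim} applies.
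\end{proof}

Part (i) disproves the conjecture of \cite{AN1}.

\begin{remark}
Suppose that each embedding $H^1(\Omega_j)\subset L^2(\Omega_j)$ is compact.
Choose bases $\{f^j_k\}$ of $\Umin_j(u)$ that are orthonormal in $L^2$ and
orthogonal in $H^1$. Their tensor products are orthogonal in $H^1(\Omega)$. By
(i), every $u\in H^1(\Omega)$ has the $H^1$-convergent expansion
\[
    u=\sum_{\bs k}c_{\bs k}\bigotimes_{j=1}^df^j_{k_j},\qquad
    \|u\|_{H^1}^2=\sum_{\bs k}c_{\bs k}^2
    \Big(1+\sum_{j=1}^d\|\nabla f^j_{k_j}\|_{L^2}^2\Big).
\]
\end{remark}

\section{Counterexamples and Classification}\label{sec:counter}
In this section $\Omega$ is the cube or the torus, and $d\geq2$.

\subsection{Profiles}
The functions $\cos\lambda x$, $\lambda\in\N$, are mutually orthogonal in each
$H^s$, and $\|\cos\lambda x\|_s\sim\lambda^s$. Up to a bounded error, the
logarithm of the $H^s$ norm of a multiple of one cosine is therefore affine in
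$s$. For a short sum of cosines it is convex and piecewise affine. We first
design these logarithms and then realize them by functions.

\begin{definition}[Profiles]
Let $\Sigma_j:=\{\alpha_j:\alpha\in A\}$. A \emph{profile} is a tuple
$h=(h_1,\ldots,h_d)$ of functions $h_j:\Sigma_j\to\R$. We write
\[
    h(\alpha):=\sum_{j=1}^dh_j(\alpha_j),\qquad
    h_J(\alpha):=\sum_{j\in J}h_j(\alpha_j),
\]
and denote by $F(h)$ the set of maximizers of $h(\cdot)$ on $A$. The profile is
\emph{admissible} if for all $j$ and $s\in\Sigma_j$ there is a slope
$\xi_j(s)>0$ with
\begin{equation}\label{eq:slope}
    h_j(s')>h_j(s)+\xi_j(s)(s'-s)\qquad
    \text{for all }s'\in\Sigma_j\setminus\{s\}.
\end{equation}
\end{definition}

Admissible profiles form an open convex cone. This cone contains all tuples of
restrictions of strictly convex increasing functions. Its closure contains all
tuples of restrictions of convex nondecreasing functions.

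\subsection{The Construction}
The counterexample is an alternating series of elementary tensors. Consecutive
terms share one large product of cosines, which cancels. Mixing the factors of
consecutive terms also produces a large norm. Consequently, a finite
combination that follows the series for a long time cannot terminate with a
moderate norm.

\begin{proposition}\label{prop:chain}
Suppose that $h$ is admissible and $F(h)=F_0\cup\{\gamma\}$, where
\begin{enumerate}
\item[(a)] $\alpha_j\neq\gamma_j$ for all $\alpha\in F_0$ and all $j$;
\item[(b)] there is a profile $g$ such that $g(\cdot)$ is constant on $F_0$,
while $g_J(\cdot)$ is nonconstant on $F_0$ for every proper $J$.
\end{enumerate}
Then there is $u\in H^A$ with $u\notin\UU(u)$. Moreover, there are $c>0$,
$\rho>1$ and sums $u_r$ of at most $r$ elementary tensors such that
\begin{equation}\label{eq:rate}
    \|u-u_r\|_A\lesssim\exp(-c\rho^r),\qquad r\in\N .
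\end{equation}
\end{proposition}
\begin{proof}
Write $F=F(h)$ and fix $\gamma'\in F_0$. After adding constants, we may assume
that $h_j(\gamma_j)=0$ and that $\alpha\mapsto g_j(\alpha_j)$ has mean zero on
$F_0$, for each $j$. Then $h(\cdot)$ vanishes on $F$ and is negative on
$A\setminus F$, and $g(\cdot)$ vanishes on $F_0$.

\smallskip
\emph{Step 1: two perturbations.} Define profiles $\delta$ and $\delta'$ by
\[
    \delta_j(s):=\begin{cases}g_j(s),&s\neq\gamma_j,\\
    0,&s=\gamma_j,\end{cases}
    \qquad
    \delta'_j(s):=\begin{cases}g_j(s)-g_j(\gamma'_j),&s\neq\gamma_j,\\
    g_j(\gamma'_j),&s=\gamma_j.\end{cases}
\]
By (a), both $\delta(\cdot)$ and $\delta'(\cdot)$ vanish on $F$, and
$\delta_j(\gamma_j)=\delta'_j(\gamma'_j)=0$ for all $j$.

Let $J$ be proper. For each of $\delta_J$ and $\delta'_J$, the value at
$\gamma$ is the negative of the mean over $F_0$. By (b), neither function is
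constant on $F_0$. Hence each takes a positive and a negative value on $F$.

\smallskip
\emph{Step 2: a path of profiles.} For small $\theta\in(0,1)$ put
$R:=1+\theta^2$ and
\[
    h^0:=h,\quad h^1:=h+\theta\delta,\quad
    h^2:=h+\theta\delta+\theta\delta',\quad
    h^3:=Rh+\theta\delta',\quad h^{n+4}:=Rh^n .
\]
The first four increments $h^{n+1}-h^n$ are
\[
    \theta\delta,\qquad\theta\delta',\qquad\theta(\theta h-\delta),
    \qquad-\theta\delta' .
\]
Let $\gamma^n:=\gamma$ for even $n$ and $\gamma^n:=\gamma'$ for odd $n$. Then
$h^n_j$ and $h^{n+1}_j$ agree at $\gamma^n_j$, and every $h^n(\cdot)$ vanishes
on $F$.

Fix slopes $\xi_j(s)$ for $h$. Choose $\theta$ so small that the following
finitely many strict inequalities hold.
\begin{itemize}
\item The profiles $h^0,\ldots,h^4$ satisfy \eqref{eq:slope} with these same
slopes.
\item The functions $h^0(\cdot),\ldots,h^3(\cdot)$ are negative on
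$A\setminus F$.
\item For each proper $J$, the function $(\theta h-\delta)_J$ takes a positive
value on $F$.
\end{itemize}
Put $L_n:=R^{\lfloor n/4\rfloor}$, so that $L_n\leq L_{n+1}\leq2L_n$, and
define the affine functions
\[
    \ell^n_{j,s}(s'):=h^n_j(s)+L_n\xi_j(s)(s'-s),\qquad
    \ell^n_j:=\ell^n_{j,\gamma^n_j}.
\]
Replacing $n$ by $n+4$ multiplies $h^n$, $L_n$ and $\ell^n_{j,s}$ by $R$.
Hence there is $\kappa>0$ such that the following hold for all $n\geq0$.
\begin{enumerate}
\item[(P1)] $h^n(\cdot)=0$ on $F$, and $h^n(\cdot)\leq-\kappa L_n$ on
$A\setminus F$.
\item[(P2)] $\ell^n_{j,s}\leq h^n_j$ on $\Sigma_j$, with equality at $s$.
\item[(P3)] $\ell^n_j=h^n_j=h^{n+1}_j$ at $\gamma^n_j$, and
$\ell^n_j\leq\min\{h^n_j,h^{n+1}_j\}-\kappa L_n$ on the rest of $\Sigma_j$.
\item[(P4)] For every proper $J$ there is $\alpha\in F$ with
$h^{n+1}_J(\alpha)+h^n_{J^c}(\alpha)\geq\kappa L_n$.
\end{enumerate}
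For (P4), note that the left-hand side equals $(h^{n+1}-h^n)_J(\alpha)$ on
$F$, and use Step 1 and the choice of $\theta$.

\smallskip
\emph{Step 3: the function.} A \emph{wave} for the affine function
$\ell(s)=a+\xi s$, $\xi>0$, is a function $e^a\cos\lambda x$ with an integer
$\lambda\in[Ke^\xi,2Ke^\xi]$, where $K$ is a fixed constant. For $s$ in a
fixed finite set, its $H^s$ norm is $\sim e^{\ell(s)}$.

Put $\eta:=\kappa/(4d^2)$. For $n\geq0$, $1\leq j\leq d$ and $s\in\Sigma_j$ let
\[
    p^n_j:=e^{\eta L_n}\cdot(\text{a wave for }\ell^n_j),\qquad
    q^n_{j,s}:=e^{-d\eta L_n}\cdot(\text{a wave for }\ell^n_{j,s}).
\]
We choose all frequencies distinct. This is possible for large $K$, because
only $O(n+1)$ waves occur up to level $n$, while the slopes at level $n$ are
$\gtrsim L_n$. With $p^{-1}_j:=0$, define
\[
    f^n_j:=p^{n-1}_j+p^n_j+\sum_{s\in\Sigma_j}q^n_{j,s},\qquad
    w^n:=\bigotimes_jf^n_j-\bigotimes_jp^{n-1}_j-\bigotimes_jp^n_j .
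\]
We claim that
\begin{equation}\label{eq:wn}
    \|w^n\|_A\lesssim e^{-\eta L_n}.
\end{equation}
Fix $\alpha\in A$ and expand $w^n$ into a bounded number of products. By (P2)
and (P3), all affine functions that occur in $f^n_j$ are at most $h^n_j$ on
$\Sigma_j$. So a product with at least one factor $q$ has $H^\alpha$ norm
\[
    \lesssim\exp\big(h^n(\alpha)+(d-1)\eta L_n-d\eta L_n\big)
    \leq e^{-\eta L_n}.
\]
Every other product has factors $p^{n-1}_j$ for $j\in J$ and $p^n_j$ for
$j\in J^c$, where $J$ is proper and $n\geq1$. For such a product,
\begin{equation}\label{eq:cross}
    \sum_{j\in J}\ell^{n-1}_j(\alpha_j)+\sum_{j\in J^c}\ell^n_j(\alpha_j)
    \leq-\kappa L_n/2 .
\end{equation}
Indeed, this follows from (P3) and $h^n(\alpha)\leq0$, unless $\alpha$ agrees
with $\gamma^{n-1}$ on $J$ and with $\gamma^n$ on $J^c$. In that case $\alpha$
shares some but not all coordinates with $\gamma$. Then $\alpha\notin F$ by
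(a), and (P1) gives \eqref{eq:cross}. The product therefore has norm
$\lesssim e^{(d\eta-\kappa/2)L_n}\leq e^{-\eta L_n}$. This proves
\eqref{eq:wn}.

Hence $u:=\sum_{n\geq0}(-1)^nw^n$ converges in $H^A$. Its partial sums are
\begin{equation}\label{eq:partial}
    \sum_{n=0}^N(-1)^nw^n=\sum_{n=0}^N(-1)^n\bigotimes_jf^n_j
    -(-1)^N\bigotimes_jp^N_j .
\end{equation}
They are sums of $N+2$ elementary tensors, so \eqref{eq:wn} implies
\eqref{eq:rate}.

A fixed trigonometric polynomial is orthogonal to $f^n_i$ and $p^n_i$ for all
large $n$. By \eqref{eq:partial}, every $j$-slice of $u$ with trigonometric
polynomials as test functions lies in
$Y_j:=\operatorname{span}\{f^n_j:n\geq0\}$. Thus $\UU(u)$ is contained in the
closure of ${}_a\bigotimes_jY_j$.

\smallskip
\emph{Step 4: separation.} Consider a finite sum
\[
    v=\sum_{\bs n\in\N_0^d}C(\bs n)\bigotimes_jf^{n_j}_j .
\]
Expand it into products of the functions $p$ and $q$. These products are
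mutually orthogonal in each $H^\alpha$. Hence the modulus of any coefficient,
multiplied by the $H^\alpha$ norm of its product, is at most $\|v\|_A$.

For every $\alpha\in A$, the coefficient of
$\bigotimes_jq^{n_j}_{j,\alpha_j}$ is $C(\bs n)$. Let $\bs n\in\{n,n+1\}^d$ be
nonconstant, and take $\alpha$ from (P4) with $J=\{j:n_j=n+1\}$. By (P2), this
product has $H^\alpha$ norm
$\gtrsim e^{(\kappa-2d^2\eta)L_n}\geq e^{\eta L_n}$. Therefore
\begin{equation}\label{eq:off}
    |C(\bs n)|\lesssim e^{-\eta L_n}\|v\|_A
    \qquad\text{for nonconstant }\bs n\in\{n,n+1\}^d .
\end{equation}
The coefficient of $\bigotimes_jp^n_j$ is the sum of $C(\bs n)$ over
$\{n,n+1\}^d$. By (P1) and (P3), this product has $H^{\gamma^n}$ norm
$\sim e^{d\eta L_n}$. Writing $c_n(v):=C(n,\ldots,n)$ and using
\eqref{eq:off}, we obtain
\begin{equation}\label{eq:tie}
    |c_n(v)+c_{n+1}(v)|\lesssim e^{-\eta L_n}\|v\|_A .
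\end{equation}
Since $c_k(v)=0$ for large $k$, telescoping yields
\begin{equation}\label{eq:sep}
    |c_n(v)|\leq\varepsilon_n\|v\|_A,\qquad
    \varepsilon_n\sim\sum_{k\geq n}e^{-\eta L_k}\longrightarrow0 .
\end{equation}

Finally, $c_n(v)$ is the coefficient of $\bigotimes_jq^n_{j,\gamma_j}$. It is
thus a fixed multiple of one Fourier coefficient of $v$, and this defines
$c_n$ as a continuous functional on $H^A$. So \eqref{eq:sep} holds for all
$v\in\UU(u)$. But $c_n(u)=(-1)^n$ for every $n$. Hence $u\notin\UU(u)$.
\end{proof}

\subsection{Classification}
To apply Proposition \ref{prop:chain} we need a profile with at least three
maximizers. For $d=2$, a linear function with positive slopes is maximal at no
more than two vertices. Convex profiles do not have this limitation.

\begin{lemma}\label{lem:three}
If $A=V(A)$ and $\#A\geq3$, then some admissible profile has at least three
maximizers.
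\end{lemma}
\begin{proof}
We first show that for distinct $\alpha,\beta,\gamma\in A$ there is an
admissible $h'$ with $h'(\alpha)=h'(\beta)=h'(\gamma)$. Otherwise the convex
set of pairs $(h(\alpha)-h(\gamma),h(\beta)-h(\gamma))$, with $h$ admissible,
misses the origin. Separation then gives weights
$\mu_\alpha,\mu_\beta,\mu_\gamma$, not all zero and with sum zero, such that
\[
    \mu_\alpha h(\alpha)+\mu_\beta h(\beta)+\mu_\gamma h(\gamma)\geq0
\]
on the closure of the admissible cone. We test this inequality with profiles
that have only one nonzero component.
\begin{itemize}
\item If exactly one weight is negative, use $h_j(s)=s$ for each $j$. The
vertex with the negative weight is then below a convex combination of the
other two.
\item If two weights are negative and, say, $\mu_\alpha>0$, use
$h_j(s)=\max\{s-\alpha_j,0\}$ for each $j$. This gives $\beta\leq\alpha$.
\end{itemize}
Both conclusions are impossible for vertices.

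By perturbing a linear profile, we see that each vertex is the unique
maximizer of some admissible profile. Take two such profiles for different
vertices. The segment joining them contains a profile $h$ with at least two
maximizers $\alpha$ and $\beta$. Choose a third vertex $\gamma$, and $h'$ as
above. Along the segment from $h$ to $h'$, the values at $\alpha$ and $\beta$
coincide. Some other vertex attains this common value, at the latest at $h'$.
At the first point where this happens there are at least three maximizers.
\end{proof}

\begin{theorem}\label{thm:class}
Let $\Omega$ be the cube or the torus, let $d\geq2$, and let $A$ be finite.
\begin{enumerate}
\item[(i)] Suppose that no two vertices of $A$ agree in any coordinate, which
is automatic for $d=2$. Then $H^A$ has property \textup{(M)} if and only if
$\#V(A)\leq2$.
\item[(ii)] Suppose that $\#V(A)\leq3$. Then $H^A$ has property \textup{(M)}
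if and only if $A$ is reducible.
\item[(iii)] Suppose that $A=b+(\{l_1e_1,\ldots,l_de_d\}\cup B)$, where
$b\in\R^d$, $l_j>0$ and $B\subset\prod_j[0,l_j)$. Then $H^A$ has property
\textup{(M)} if and only if
\begin{equation}\label{eq:simplex}
    \sum_{j=1}^d\frac{\beta_j}{l_j}\leq1\qquad\text{for all }\beta\in B .
\end{equation}
\end{enumerate}
Whenever \textup{(M)} fails in one of these cases, it fails for a function
that satisfies \eqref{eq:rate}.
\end{theorem}
\begin{proof}
If $\#V(A)\leq2$, or if \eqref{eq:simplex} holds, then each coordinate takes
at most two values on $V(A)$. So all the positive statements follow from
Theorem \ref{thm:pos}. For $d=2$, two points with a common coordinate are
comparable and cannot both be vertices.

For the negative statements, Lemma \ref{lem:vertex} allows us to pass to
vertices and to projections. This preserves \eqref{eq:rate}.

(i) Assume that $A=V(A)$ has at least three elements, and take $h$ from Lemma
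\ref{lem:three}. Choose $\gamma\in F(h)$ and put
$F_0:=F(h)\setminus\{\gamma\}$. Condition (a) of Proposition \ref{prop:chain}
holds by hypothesis. Choose $\beta\in F_0$, set $g_1(\beta_1):=d-1$ and
$g_j(\beta_j):=-1$ for $j\geq2$, and let all other values of the $g_j$ be
zero. Then $g(\cdot)=0$ on $F_0$. For proper $J$, the function $g_J$ is
nonzero at $\beta$ and vanishes on the nonempty set $F_0\setminus\{\beta\}$.
So (b) holds as well.

(ii) If $A$ is not reducible, there is a set $J$ such that every coordinate
takes at least three values on $V(\pi_JA)$. Necessarily $\#J\geq2$. Since
$\#V(\pi_JA)\leq3$, there are exactly three vertices, and no two of them agree
in any coordinate. Apply (i) to $\pi_JA$.

(iii) Suppose that \eqref{eq:simplex} fails. Choose a minimal set $J$ such
that $\sum_{j\in J}\beta_j/l_j>1$ for some $\beta\in B$. Then $\#J\geq2$, and
$\pi_JA$ has the same form as $A$. We may thus assume $J=\{1,\ldots,d\}$. The
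hypotheses of Proposition \ref{prop:chain} are invariant under increasing
affine changes of each coordinate. In checking them, we may take $b=0$ and
$l_j=1$.

The continuous function $q\mapsto\max_{\beta\in B}\sum_j\beta_j^q$ exceeds $1$
at $q=1$ and tends to $0$ as $q\to\infty$. Fix $q>1$ at which it equals $1$.
Every maximizer $\beta$ satisfies $\sum_j\beta_j>1$. By minimality of $J$, all
its coordinates lie in $(0,1)$. Let $\gamma$ be one of these maximizers.

Start from $h_j(s)=s^q$, and lower $h_j$ slightly at all points of $\Sigma_j$
other than $0$, $\gamma_j$ and $1$. The profile remains admissible, and now
$F(h)=\{e_1,\ldots,e_d\}\cup\{\gamma\}$. Condition (a) is clear, and (b) holds
with $g_j(s)=s$.
\end{proof}

For $b=0$, the hypothesis of (iii) says that the highest derivative in each
variable is pure. Property (M) then holds exactly when the pure derivatives
control all the others.

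As an application, consider the spaces of hybrid smoothness from sparse grid
theory and electronic structure theory \cite{GK,Yse},
\[
    H^{t,l}_\mix:=H^{\{t\one+le_1,\ldots,t\one+le_d\}},\qquad l\geq0 .
\]
They include $H^m=H^{0,m}_\mix$ and $H^t_\mix=H^{t,0}_\mix$.

\begin{corollary}
On the cube and the torus, a finite intersection of spaces $H^{t,l}_\mix$ with
$l\geq0$ has property \textup{(M)} if and only if it coincides with one of
them. For $m,t\geq0$, the space $H^m\cap H^t_\mix$ fails \textup{(M)} if and
only if $m/d<t<m$.
\end{corollary}
\begin{proof}
Each single space has (M) by Theorem \ref{thm:pos}. Conversely, choose the
pair $(t,l)$ with the largest $t+l$, and among those the one with the largest
$t$. Pairs $(t',l')$ with $t'\leq t$ give spaces containing $H^{t,l}_\mix$
and can be discarded. Any remaining pair satisfies $t<t'$ and $t'+l'<t+l$. If
there is one, Theorem \ref{thm:class}(iii) applies with $b=t\one$. Property
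(M) then implies \eqref{eq:simplex}, so the intersection equals
$H^{t,l}_\mix$.

The last assertion follows from Theorem \ref{thm:class}(iii) if $t<m$. If
$t\geq m$, the intersection is $H^t_\mix$.
\end{proof}

Thus (M) fails in $H^3\cap H^2_\mix$ for $d\geq2$, and in $H^2\cap H^1_\mix$
for $d\geq3$.

\begin{remark}[Consequences for Approximation]
Let $H^A\subset L^2(\Omega)$ and $u\notin\UU(u)$. The space $\UU(u)$ is weakly
closed, so every sequence in $\UU(u)$ that converges to $u$ in $L^2$ has $H^A$
norms tending to infinity. This applies to the truncated $L^2$-SVD and HOSVD,
and reordering or reweighting their terms cannot give convergence in $H^A$.

Moreover, let $w$ be the component of $u$ orthogonal to $\UU(u)$. Its slices
lie in the minimal subspaces of $u$. So $w$ is a nonzero function that is
orthogonal in $H^A$ to every product of its own slices.
\end{remark}

\begin{remark}[Stability]
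On the torus, the example of Proposition \ref{prop:chain} is stable in two
respects. First, the frequencies at level $n$ are at most $e^{O(L_n)}$. Hence
\eqref{eq:wn} and \eqref{eq:sep} survive a small change of the orders, with
$\eta/2$ in place of $\eta$ in the bounds. For some $\varepsilon>0$, the
function $u$ lies in $H^{A+\varepsilon\one}$ and is not in the closure of
$\UU(u)$ in $H^{A-\varepsilon\one}$.

Second, one may enlarge $\Umin_j(u)$ to the set of all elements of
$H^{m_j}(\T)$ that are distributional limits of combinations of slices. Such
elements have the form $\sum_na_nf^n_j$, coefficient by coefficient. The
bounds \eqref{eq:off} and \eqref{eq:tie} remain valid on the algebraic tensor
product of the enlarged spaces. For an elementary tensor $v$, the number
$c_n(v)c_{n+1}(v)$ is a product of two coefficients covered by
\eqref{eq:off}. Together with \eqref{eq:tie}, this gives $c_n(v)\to0$. Hence
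\eqref{eq:sep} still holds, and $u$ remains a counterexample.
\end{remark}

\subsection{An Irreducible Space with Property (M)}
The restrictions in Theorem \ref{thm:class} cannot simply be dropped. Let
$d=3$ and $a>b>c$. By part (i), the three cyclic permutations of $(a,b,c)$
define a space without property (M). Adding the other three permutations
restores it.

\begin{proposition}\label{prop:perm}
Let $A$ consist of the six permutations of $(a,b,c)$. Then $A$ is not
reducible, but $H^A$ has property \textup{(M)}.
\end{proposition}
\begin{proof}
All six points are vertices, so $A$ is not reducible. Let $u\in H^A$. In each
variable, let $X_s$ be the closure of the minimal subspace in $H^s$, with norm
$|\cdot|_s$. Write $W_{st}:=(X_s\otimes X_t)\cap(X_t\otimes X_s)$ in the first
two variables. By Lemma \ref{lem:single},
\begin{equation}\label{eq:W}
    u\in(W_{ac}\otimes X_b)\cap(W_{ab}\otimes X_c)\cap(W_{bc}\otimes X_a).
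\end{equation}
Fix $\varepsilon\in(0,1)$ and multiply $|\cdot|_b$ by $\varepsilon$ in each
variable. This multiplies all six tensor norms by the same factor. Let $X_*$
be $X_b$ with the norm $(|\cdot|_b^2+|\cdot|_c^2)^{1/2}$. The constants below
do not depend on $\varepsilon$.

The inclusions $X_a\subset X_b\subset X_c$ are compact. In each of the first
two variables, take a common orthogonal basis of $X_b$ and $X_c$. Let $P$
retain the basis vectors with $|f|_b\leq|f|_c$, and put $Q:=\id-P$. Then $P$
is a contraction on $X_b$ and on $X_c$. The maps $P:X_c\to X_*$ and
$Q:X_b\to X_*$ have norm at most $\sqrt2$.

Next take bases that are orthonormal in $X_*$ and orthogonal in $X_a$. Let $T$
be the orthogonal projection in $X_*\otimes X_*$ that retains the products
$f\otimes g$ of basis vectors with $|f|_a\leq|g|_a$. Then
$T:X_*\otimes X_a\to W_{a*}$ and $\id-T:X_a\otimes X_*\to W_{a*}$ are
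uniformly bounded. On $X_*\otimes X_*$ define
\begin{align*}
    \Phi&:=T(P\otimes\id)+(\id-T)(\id\otimes P)\\
    &\phantom{:}=\id-T(Q\otimes\id)-(\id-T)(\id\otimes Q)\\
    &\phantom{:}=\id\otimes P+T(P\otimes Q-Q\otimes P).
\end{align*}
The three expressions give, in turn,
\begin{gather*}
    \|\Phi v\|_{W_{a*}}\lesssim\|v\|_{W_{ac}},\qquad
    \|v-\Phi v\|_{W_{a*}}\lesssim\|v\|_{W_{ab}},\\
    \|\Phi v-(\id\otimes P)v\|_{X_*\otimes X_*}\lesssim\|v\|_{W_{bc}} .
\end{gather*}
The norm of $X_*$ dominates those of $X_b$ and $X_c$. So $\Phi$ is uniformly
bounded for the norms of $W_{ac}$, $W_{ab}$ and $W_{bc}$. By \eqref{eq:W}, the
functions $u_\varepsilon:=(\Phi\otimes\id)u$ are bounded in $H^A$. In the
original norms, the second estimate gives
$\|u-u_\varepsilon\|_{(a,c,c)}\lesssim\varepsilon\|u\|_A$. Hence
$u_\varepsilon\rightharpoonup u$ in $H^A$ as $\varepsilon\to0$.

For fixed $\varepsilon$, the first estimate gives
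$u_\varepsilon\in W_{ab}\otimes X_b$. The third, together with
$P:X_c\to X_b$, gives $u_\varepsilon\in X_b\otimes X_b\otimes X_a$. Thus
$u_\varepsilon\in H^{A'}\subset H^A$, where $A'$ consists of the permutations
of $(a,b,b)$. Moreover, the slices of $u_\varepsilon$ lie in the minimal
subspaces $X_a$ of $u$. Since $A'$ is reducible, Theorem \ref{thm:pos} gives
$u_\varepsilon\in\UU(u)$. This space is weakly closed, so $u\in\UU(u)$.
\end{proof}

\section{Sobolev Spaces of Negative Order}\label{sec:neg}
Right-hand sides and residuals of second-order elliptic equations are measured
in $H^{-1}$. We close by deciding the problem on the whole isotropic periodic
scale. For $u\in H^s(\T^d)$ and any $s\in\R$, let $\Umin_j(u)$ be the closed
span of the $j$-slices in $H^s(\T)$. If $s<0$, products of slices need not lie
in $H^s(\T^d)$. We therefore consider
\[
    \UU_t^0(u):=H^t(\T^d)\cap{}_a\bigotimes_{j=1}^d\Umin_j(u),\qquad t\leq s .
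\]

\begin{theorem}\label{thm:neg}
Let $d\geq2$ and $t\leq s$.
\begin{enumerate}
\item[(i)] If $s\geq0$ or $t\leq ds$, then every $u\in H^s(\T^d)$ lies in the
$H^t$-closure of $\UU^0_t(u)$.
\item[(ii)] Otherwise there is a nonzero $u\in H^s(\T^d)$ with
$\UU^0_t(u)=\{0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $s\geq0$, apply Theorem \ref{thm:pos} to $A=\{se_1,\ldots,se_d\}$. For
$s<0$, comparison of the Fourier weights gives the continuous inclusions
$H^s\subset H^s_\mix\subset H^{ds}\subset H^t$. Apply Lemma \ref{lem:single}
in $H^s_\mix$.

(ii) Now $s<0$ and $t>ds$. Choose $\theta$ with $-t/d<\theta<-s$. Let $E$ be
the $\Q$-vector space of finitely supported rational sequences, with the usual
dot product. An \emph{array} is a family $z=(z_{ij})_{i\neq j}$ of elements of
$E$, where $1\leq i,j\leq d$. Its $i$-th row is
$z_i:=(z_{ij})_{j\neq i}\in E^{d-1}$. We call $z$ \emph{null} if
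$z_{ij}\cdot z_{ji}=0$ for all $i<j$.

Let $z^1,z^2,\ldots$ list the null arrays, each infinitely often. Every
element of $E^{d-1}$ is the $i$-th row of a null array, since the other rows
can be taken to be zero. Put
\[
    S(\bs n):=\prod_{i<j}z^{n_i}_{ij}\cdot z^{n_j}_{ji},\qquad\bs n\in\N^d .
\]
Then $S$ is not identically zero, and $S(\bs n)=0$ whenever two entries of
$\bs n$ coincide. For positive integers $\lambda_1<\lambda_2<\cdots$ define
\[
    \psi_n(x):=\lambda_n^\theta\cos\lambda_nx,\qquad
    u:=\sum_{\bs n}S(\bs n)\bigotimes_{i=1}^d\psi_{n_i}.
\]
In each of the finitely many nonzero terms with $\max_in_i=N$, the index $N$
occurs exactly once. With $\lambda_1,\ldots,\lambda_{N-1}$ fixed, the sum of
these terms has $H^s$ norm $O(\lambda_N^{\theta+s})$. Since $\theta+s<0$, we
can choose $\lambda_N$ so that this norm is at most $2^{-N}$. Then
$u\in H^s(\T^d)$ and $u\neq0$.

Let $Y_i$ consist of the elements of $H^s(\T)$ of the form
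$\sum_ng(z^n_i)\psi_n$, where $g:E^{d-1}\to\R$ is $\Q$-multilinear. This space
contains the $i$-slices of $u$. It is closed, because convergence of Fourier
coefficients implies pointwise convergence of the forms $g$. Hence
$\Umin_i(u)\subset Y_i$.

Let $v\in\UU^0_t(u)$ be a sum of $r$ elementary tensors whose factors
correspond to forms $g_{k,i}$. For any array $z$ put
\[
    G(z):=\sum_{k=1}^r\prod_{i=1}^dg_{k,i}(z_i).
\]
The coefficient of $\bigotimes_i\psi_{n_i}$ in $v$ is the value of $G$ at the
array with rows $z^{n_i}_i$. Taking $n_1=\cdots=n_d=n$ gives
\[
    |G(z^n)|\,\lambda_n^{d\theta+t}\lesssim\|v\|_{H^t}.
\]
Since $d\theta+t>0$ and each null array recurs infinitely often, $G$ vanishes
on all null arrays.

We now remove the constraints $z_{ij}\cdot z_{ji}=0$ one pair at a time. Fix
all entries other than $z_{ij}$ and $z_{ji}$, subject to the remaining
constraints. Then $G$ becomes a bilinear form $D$ on $E\times E$ of rank at
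most $r$, which vanishes on orthogonal pairs. For distinct unit sequences
$e,e'\in E$ we obtain $D(e,e')=0$ and $D(e+e',e-e')=0$. Thus $D$ is a multiple
of the dot product. Since $D$ has finite rank, it is zero, and this constraint
can be dropped.

After all constraints have been removed, $G$ vanishes on every array. Hence
all coefficients of $v$ are zero, and $v=0$.
\end{proof}

In particular, there is a nonzero $u\in H^{-1}(\T^2)$ such that no nonzero
finite sum of products of its slices belongs to $H^{-1}(\T^2)$.

\end{document}
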